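# A TWO-STATION QUEUEING NETWORK WITH NO COMPUTABLE OPTIMAL STATIONARY POLICY

Claude

*Autonomous unpublished manuscript*

We consider the sequencing of open multiclass queueing networks with Poisson arrivals, exponential service times and linear holding costs, when preemption and idling are allowed. Policies are stationary and have finite steady-state second moments. We construct a network with two stations, rational data and arbitrarily low load, together with a rational cost vector, for which an optimal policy exists but no optimal policy is computable. More generally, for any two disjoint recursively enumerable sets, the costs can be chosen so that finding an optimal policy is equivalent to separating the sets. The achievable region of the same network has a face, exposed by a rational vector, on which the minimum of a rational linear function is not a computable number. The network has a very large number of classes, one of which has zero holding cost. The proof uses quadratic potential functions to reduce the control problem exactly to the travel of one job, and then represents an arbitrary polynomial by expected idle times.

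*Key words and phrases.* Queueing networks, achievable region, conservation laws, computability.

## 1. Introduction

The *achievable region* of a multiclass queueing network is the convex hull of the vectors of mean queue lengths that stable policies can produce. Bertsimas, Paschalidis and Tsitsiklis (1994) proposed to solve scheduling problems by describing this region and optimizing over it. For one station their quadratic potential functions give an exact description of polynomial size, and a priority rule is optimal. For several stations they obtain bounds. This leaves two basic questions: whether the region can be described exactly, and whether an optimal policy can be written down.

Our main result is that, with two stations, an optimal policy may have no finite description at all. We exhibit one network and one rational cost vector for which optimal stationary policies exist, and no computer program implements any of them. This holds even if the program is tailored to that network and may take unlimited time over each decision. The statement is different in kind from the intractability or undecidability of a family of problems, which leaves open that each instance has its own simple solution. Here the instance is fixed. We also determine exactly what is needed to control it optimally: a set that separates two prescribed recursively enumerable sets.

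The second result concerns the achievable region. If we minimize one rational cost, and then a second rational cost among the minimizers, the resulting value can be a real number that no algorithm approximates to arbitrary accuracy. In particular, the region is not the projection of any polyhedron or semidefinite feasible set with algebraic data. As a by-product, the rational cost vectors for which one fixed simple policy is optimal cannot be enumerated.

The results hold in the basic model, with sequencing decisions only, infinite buffers and arbitrarily low load. They concern exact optimality among stationary policies. One class has zero holding cost; it represents orders that have not yet been released into the shop.

We do not simulate a machine, since Poisson arrivals would disrupt the simulation. Instead, we let the arrivals search for solutions of a Diophantine equation. Conservation laws force every scheduling decision except the order of two classes, $a$ and $b$. Under a simple reference policy, the effect of that choice is a prescribed polynomial in the queue lengths times a positive factor. Serving $a$ lets the controller profit later from the solutions of one equation, and serving $b$ from those of another. The correct choice therefore depends on which equation is solvable.

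*Literature review.* The single-station theory is due to Klimov (1974), Tsoucas (1991) and Bertsimas and Niño-Mora (1996). Quadratic bounds for networks were also derived by Kumar and Kumar (1994). Our Lemma 4.1 is an application of the potential function method of Bertsimas, Paschalidis and Tsitsiklis (1994), in the form of a work decomposition law as in Bertsimas and Niño-Mora (1999).

Papadimitriou and Tsitsiklis (1999) proved that the optimal control of closed networks is EXP-complete. A closed network has finitely many states, so its optimal policies are computable. Gamarnik (2002, 2007) and Gamarnik and Katz (2009) used counter machines to prove that stability and performance questions about a *given* policy are undecidable. For other control problems, see Blondel and Tsitsiklis (2000) and Etessami and Yannakakis (2015).

The closest work in method is that of Piribauer and Baier (2024). They encode a linear recurrence as the difference between the values of two branches of a one-counter decision process, so that a default policy is optimal exactly when the recurrence is nonnegative. We use the same idea of a difference of branches, which also appears for robust decision processes in arXiv:2612.22698. Diophantine equations were encoded in matrix products by Bell, Halava, Harju, Karhumäki and Potapov (2008). Noncomputable limits, maximizers and winning strategies go back to Specker (1949, 1959) and Rabin (1957). We know of no earlier example of a queueing network without a computable optimal policy.

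*Structure of the paper.* Section 2 states the results, and Section 3 constructs the network. Section 4 reduces its control to a problem with a single job. Section 5 represents polynomials by idle times, and Section 6 analyzes the one decision that is not forced. Section 7 proves the theorems. Section 8 discusses their limits.

## 2. Problem formulation

Each station has one server, and each class belongs to one station. Class $r$ has Poisson external arrivals of rate $\lambda_{0r}\ge 0$ and exponential service times of rate $\mu_r$. A served job of class $r$ joins class $r'$ with probability $p_{rr'}$ and otherwise leaves. Let $\lambda_r$ be the total flow rate through class $r$. The *total load* is $\sum_r\lambda_r/\mu_r$, summed over all stations.

The state is the vector $n$ of queue lengths. An *action* tells each station to serve one of its nonempty classes or to idle. Service is preemptive. A *stationary policy* assigns to each state a probability distribution on actions. It is *computable* if an algorithm, given the state, computes these probabilities to any requested accuracy. Following Bertsimas, Paschalidis and Tsitsiklis (1994), we call a stationary policy *admissible* if it satisfies the following condition.

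ASSUMPTION A. The resulting Markov chain has exactly one invariant distribution, and the queue lengths have finite second moments under it.

We write $E_\pi$ for the steady-state expectation over states and actions, and $\bar n^\pi=E_\pi[n]$. The achievable region $X$ is the convex hull of the vectors $\bar n^\pi$ over admissible $\pi$. Let $z^*(c)=\inf_{x\in X}c\cdot x$. An *optimal policy* is an admissible policy that attains $z^*(c)$. By Little's law, mean response times would give an equivalent formulation.

Let $\mathbb N=\{0,1,\dots\}$. A set $C\subseteq\mathbb N$ *separates* $S_0$ from $S_1$ if $S_0\subseteq C$ and $C\cap S_1=\emptyset$. We abbreviate recursively enumerable to r.e.

THEOREM 2.1. *For every $\rho>0$ there is a two-station network $\mathcal N$, with rational data and total load less than $\rho$, that has the following property. For any disjoint r.e. sets $S_0,S_1\subseteq\mathbb N$ there is a rational cost vector $c$, zero on one class and positive on all others, such that:*

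(a) *An optimal policy exists.*

(b) *From any optimal policy one can compute a set that separates $S_0$ from $S_1$.*

(c) *From any set that separates $S_0$ from $S_1$ one can compute an optimal policy.*

*In particular, for some such $c$, no optimal policy is computable.*

For the last assertion, let $S_i$ be the set of programs that halt with output $i$ when run on their own code. These sets have no computable separator. One may also take the provable and the refutable sentences of Peano arithmetic.

THEOREM 2.2. *For the network $\mathcal N$ there are rational vectors $c,c'\ge0$ such that*
$$\min\{c'\cdot x:\ x\in X,\ c\cdot x=z^*(c)\}$$
*is attained and is not a computable real number.*

By the Tarski–Seidenberg theorem, this number would be algebraic if $X$ were the projection of a set defined by finitely many polynomial inequalities with algebraic coefficients. Hence $X$ has no such description.

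THEOREM 2.3. *The network $\mathcal N$ has a computable admissible policy $\pi_\emptyset$ for which the set of rational $c\ge0$ satisfying $c\cdot x\ge c\cdot\bar n^{\pi_\emptyset}$ for all $x\in X$ is not r.e.*

Thus no sound system of checkable certificates, such as a hierarchy of linear or semidefinite bounds, proves the optimality of $\pi_\emptyset$ whenever it is optimal.

We use the following form of the Davis–Putnam–Robinson–Matiyasevich theorem [Davis (1973), Matiyasevich (1993)].

THEOREM 2.4. *There are $p\ge1$ and an integer polynomial $D(i,k,y_1,\dots,y_p)$ such that every r.e. set $M\subseteq\mathbb N$ equals $\{k\in\mathbb N: D(i,k,y)=0\text{ for some }y\in\mathbb N^p\}$ for some $i\in\mathbb N$.*

We fix $D$ and put
$$d=p+3,\qquad q=2\deg D+2,\qquad L=2q+1,\qquad K=2d+11.$$
We may assume that $\rho<1/4$.

## 3. A two-station network

**3.1. Classes and routes.** Every service at station 1 has rate 1. There are two kinds of jobs.

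*Background jobs* use only station 1, in the classes $a,b,x_1,x_2,x_3,1,\dots,d$. External arrivals enter the classes $a,b,1,\dots,d-1$. A job of class $a$ moves to $x_2$, then to $d$, and then leaves. A job of class $b$ moves to $x_1$ or $x_3$, with probability $1/2$ each, and then leaves. Jobs of classes $1,\dots,d$ leave after one service.

*Orders* arrive at rate $\lambda_o$ to a class $o$ at station 2, with service rate 1. Serving class $o$ is called *releasing*, and an order that completes this service is called a *probe*. A probe first joins a class $s$ at station 2, with service rate $\sigma_0$. It then joins one of two classes $+$ and $-$ at station 1, with probability $1/2$ each.

Let $\Omega$ be the set of words of length at most $L$ in the letters $*,0,1,\dots,d-1$, including the empty word. On leaving class $\pm$, the probe draws $\omega\in\Omega$ uniformly and follows the *route* $(\pm,\omega)$. Each letter $*$ is a service at station 2 with rate $\sigma$. Each letter $k$ is a service at station 1, called a *visit of type $k$*. After the last letter the probe has one *terminal* service at station 1 and leaves. Every position on every route is a separate class. The classes at station 2 other than $o$ are called *delay classes*.

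We give each class $r$ at station 1 an *index* $I_r$, as in Table 1. The numbers $\delta_\omega\in[-1/2,1/2]$ are rational parameters. They affect the costs defined below, but not the network.

TABLE 1. *Indices at station 1*

| Class | Index |
|---|---|
| $x_1$ | $K+7$ |
| $+$ | $K+6$ |
| $x_2$ | $K+3$ |
| $-$ | $K+2$ |
| $x_3$ | $K+1$ |
| $a$ and $b$ | $K$ |
| visit of type $k$, $0\le k\le d-1$ | $2(d-k)+3$ |
| background class $k$, $1\le k\le d$ | $2(d-k)+4$ |
| terminal class of $(+,\omega)$ | $3/2+\delta_\omega$ |
| terminal class of $(-,\omega)$ | $3/2$ |

**3.2. Rates.** We summarize the background by the vector $m\in\mathbb N^{d+1}$ with
$$m_0=2(n_a+n_b)+n_{x_1}+n_{x_2}+n_{x_3},\qquad m_k=n_k\ \ (1\le k<d),\qquad m_d=n_d+n_a+n_{x_2}.$$
Let $|m|=\sum_km_k$, and let $e_0,\dots,e_d$ be the unit vectors. Arrivals to $a$, $b$ and $k$ add $2e_0+e_d$, $2e_0$ and $e_k$ to $m$, respectively. Serving a background job of highest index decreases the first nonzero coordinate of $m$ by one.

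Let $\mathcal A$ be the generator of the arrivals, and let $\mathcal L$ be the generator of arrivals and services together. We regard both as operators on bounded functions on $\mathbb N^{d+1}$. The exponential $z^m$ satisfies $\mathcal Az^m=-\Lambda(z)z^m$, where
$$\Lambda(z)=\lambda_a(1-z_0^2z_d)+\lambda_b(1-z_0^2)+\sum_{k=1}^{d-1}\lambda_k(1-z_k).$$

Put $C_0=1+2(L+2)(K+7)$, and fix a rational $w>0$ with
$$1/w-2\ge4(L+1)C_0.\tag{1}$$
Write $\mathbf w=(w,\dots,w)$. We will have $3\lambda_a+2\lambda_b+\sum_{k=1}^{d-1}\lambda_k<\rho/2$. For $0\le k<d$ and $z\in(0,1]^{d+1}$, let $v_k(z)$ be the root in $(0,1]$ of
$$1/v-1=\Lambda(v,\dots,v,z_{k+1},\dots,z_d).\tag{2}$$
The left side minus the right side has negative derivative in $v$, so the root is unique and simple. It exceeds $3/4$.

LEMMA 3.1. *The background arrival rates can be chosen positive and rational so that every $v_k(\mathbf w)$ is rational.*

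PROOF. Start with any small positive rates, with $\lambda_b$ rational. Put $\nu_k=\lambda_1+\dots+\lambda_k$, $\nu_0=0$ and $\nu=\nu_{d-1}$. At $z=\mathbf w$, (2) reads
$$1/v_k-1=\lambda_a(1-v_k^2w)+\lambda_b(1-v_k^2)+\nu_k(1-v_k)+(\nu-\nu_k)(1-w).$$
Regard these $d$ equations as a linear system in $\lambda_a,\nu_1,\dots,\nu_{d-1}$. The equations for $k=0$ and $k=d-1$ involve only $\lambda_a$ and $\nu$. Their determinant is
$$(1-v_0^2w)(1-v_{d-1})-(1-w)(1-v_{d-1}^2w)<\tfrac14-\tfrac9{16}<0.$$
Each remaining equation determines its $\nu_k$, whose coefficient is $w-v_k\ne0$. The system is therefore nonsingular. Replace the $v_k$ by nearby rationals and solve it. The solution is rational and close to the original rates. □

The service rates of the delay classes are
$$\sigma=\frac1w-1-\Lambda(\mathbf w),\qquad \sigma_0=\frac{12}w-1-\Lambda(\mathbf w)-\lambda_b\Big(w^2-\frac{w^2}{144}\Big).\tag{3}$$
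They satisfy $\sigma\ge1/w-2$ and $\sigma_0-\sigma\ge10/w$. Finally, choose a rational $\lambda_o>0$ so small that the total load is less than $\rho$. This completes the definition of $\mathcal N$.

**3.3. Costs.** For a job of class $r\ne o$, list the indices of the classes that it will occupy at station 1, starting with its present class if that class is at station 1. For $\theta\ge0$, let $f_\theta(r)$ be the expected length of the longest initial segment of the list in which all indices exceed $\theta$. Put $f_\theta(o)=0$ and $\bar f_\theta(r)=\sum_{r'}p_{rr'}f_\theta(r')$. Then
$$f_\theta(r)=1\{I_r>\theta\}\,(1+\bar f_\theta(r))\ \text{ at station 1},\qquad f_\theta(r)=\bar f_\theta(r)\ \text{ for delay classes}.\tag{4}$$
Let $\rho_\theta=\sum_r\lambda_{0r}f_\theta(r)<1$, and define
$$c_r=\int_0^\infty(1-\rho_\theta)f_\theta(r)\,d\theta+1\{r\text{ is a delay class}\}.\tag{5}$$
The integrand is a step function with rational values and breakpoints, so $c$ is rational. We have $c_o=0$. For $r\neq o$ and $\theta<1$ we have $f_\theta(r)\ge1$, so $c_r>0$.

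## 4. Conservation laws: Reduction to a single probe

Let $W_\theta=\sum_rf_\theta(r)n_r$. Consider an action under which station 1 serves class $r$. If station 1 idles, interpret $I_r$ and $\bar f_\theta(r)$ as zero. We define the *slack* of the action as
$$\ell=\int_{I_r}^\infty(1+\bar f_\theta(r))W_\theta\,d\theta+1\{\text{release}\}\int_0^\infty f_\theta(s)W_\theta\,d\theta+\sum_{r'\text{ delay}}n_{r'}.\tag{6}$$
Each term is nonnegative. We write $\mathcal Q$ for the generator of the network under the chosen action.

LEMMA 4.1. *There is a rational $\gamma$, depending on $\delta$, such that $c\cdot\bar n^\pi=\gamma+E_\pi[\ell]$ for every admissible $\pi$.*

PROOF. We use the potential function $h_\theta=\frac12\big(W_\theta^2-\sum_rf_\theta(r)^2n_r\big)$. An arrival to class $r$ increases it by $f_\theta(r)W_\theta$. A move from $r$ to $r'$ changes it by $(f_\theta(r')-f_\theta(r))(W_\theta-f_\theta(r))$, where $f_\theta(r')=0$ for a departure. If station 1 serves $r$, then (4) gives
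$$(1-\rho_\theta)W_\theta+\mathcal Qh_\theta=1\{I_r>\theta\}f_\theta(r)+1\{I_r\le\theta\}(1+\bar f_\theta(r))W_\theta+1\{\text{release}\}f_\theta(s)W_\theta .$$
By Assumption A, $E_\pi[\mathcal Qh_\theta]=0$. By flow balance, each class $r$ at station 1 is in service with probability $\lambda_r$. Taking expectations and integrating over $\theta$ proves the lemma, with $\gamma=\sum_r\lambda_r\int f_\theta(r)\,d\theta$ summed over the classes at station 1. □

In a state with at most one probe, we call an action *orderly* if it obeys two rules.

1. Station 1 serves a class of highest index among those present, and idles only if it is empty.
2. Station 2 serves the probe if the probe is there. It releases if the network contains orders and nothing else. Otherwise it idles.

The only possible tie is between $a$ and $b$. A background state is *contested* if $n_a,n_b\ge1$ and $n_{x_1}=n_{x_2}=n_{x_3}=0$. Let $\mathcal D$ be the set of contested states.

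For $Z\subseteq\mathcal D$, the policy $\pi_Z$ takes orderly actions. It breaks the tie in favor of $a$ when the probe is in class $s$ and the background is in $Z$, and in favor of $b$ otherwise. With two or more probes, it releases nothing and otherwise uses a fixed priority order at each station. This policy does not depend on $\delta$.

Each $\pi_Z$ is admissible. Indeed, some station is busy whenever the network is nonempty. The expected remaining processing time of all jobs present therefore has drift at most $\rho-1$ outside the empty state, and it has bounded jumps. This gives positive recurrence and finite moments of all orders [Hajek (1982)]. The empty state can be reached from every state, and states with two or more probes are transient.

We record the slack of orderly actions. If station 1 serves a class $r$ of highest index, no job at station 1 contributes to $W_\theta$ for $\theta\ge I_r$. Hence $\ell=0$ unless the probe is in a delay class $r'$, in which case
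$$\ell=1+\int_{I_r}^\infty(1+\bar f_\theta(r))f_\theta(r')\,d\theta\le C_0.\tag{7}$$
For a background class $r$ and $\theta\ge I_r$, the term $\bar f_\theta(r)$ vanishes unless $r$ is $a$ or $b$.

If $r'$ lies on a route, then $f_\theta(r')=0$ for $\theta\ge K$. So (7) depends only on $r'$ and on which coordinate of $m$ is the first nonzero one.

If $r'=s$, then $f_\theta(s)=\frac12 1\{\theta<K+6\}+\frac12 1\{\theta<K+2\}$ for $\theta\ge K$. Writing $\ell_r$ for the slack when class $r$ is served, we find
$$\ell_{x_1}=1,\qquad \ell_{x_2}=\tfrac52=\tfrac12(\ell_{x_1}+\ell_{x_3}),\qquad \ell_{x_3}=4,\qquad \ell_a=\ell_b=\tfrac{15}2.\tag{8}$$

From now on, $n$ denotes the background state. Let $u_Z(r,n)$ be the expected integral of $\ell$ under $\pi_Z$ until the probe leaves, starting with one probe in class $r$. Set $u_Z=0$ in states with no probe or with more than one. A probe has at most $L+1$ delays, so (1) and (7) give
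$$0\le u_Z\le1/4 .$$
For $r\ne s$, the value $u_Z(r,n)$ does not depend on $Z$. For $r$ on a route, it depends on $n$ only through $m$. We define the *excess* of an action by
$$A_Z=\ell+\mathcal Qu_Z-1\{\text{release}\}\,u_Z(s,0).$$

THEOREM 4.2. (a) *For every admissible $\pi$,*
$$c\cdot\bar n^\pi-c\cdot\bar n^{\pi_Z}=E_\pi[A_Z],\qquad\text{and}\qquad c\cdot\bar n^{\pi_Z}=\gamma+\lambda_ou_Z(s,0).$$

(b) *In states with no probe or more than one, $A_Z\ge0$. The inequality is strict if the action releases while some job other than an order is present.*

(c) *In states with one probe, every action that is not orderly has $A_Z>0$. Every orderly action has $A_Z=0$, except possibly when the probe is in class $s$ and the background is contested.*

PROOF. (a) We have $E_\pi[\mathcal Qu_Z]=0$, and a release is in progress with probability $\lambda_o$. Lemma 4.1 then gives $E_\pi[A_Z]=c\cdot\bar n^\pi-\gamma-\lambda_ou_Z(s,0)$. The action of $\pi_Z$ has zero excess in every state with at most one probe, so this expression vanishes for $\pi=\pi_Z$.

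(b) In these states $u_Z=0$, so $\mathcal Qu_Z\ge0$. Without a release, $A_Z\ge\ell\ge0$. If the action releases and only orders are present, then $A_Z=0$. If it releases and another job is present, the second term of (6) is at least 1, and $A_Z\ge3/4$.

(c) Subtracting the zero excess of the action of $\pi_Z$, write $A_Z=A^1+A^2$, where $A^i$ is the effect of changing the choice at station $i$.

Let $r^*$ be the choice of $\pi_Z$ at station 1, and suppose that station 1 instead serves a class $r$ of lower index or idles. We have $W_\theta\ge1$ for $\theta<I_{r^*}$, so the first term of (6) is at least
$$I_{r^*}-I_r+\int_{I_{r^*}}^\infty W_\theta\,d\theta .$$
If $r^*\notin\{a,b\}$, the corresponding term for $r^*$ equals this integral, and $I_{r^*}-I_r\ge1$. If $r^*\in\{a,b\}$, it exceeds the integral by at most 7, since $W_\theta\le1$ for $\theta\ge K$; in this case $I_{r^*}-I_r\ge8$. In both cases the slack increases by at least 1. A service at station 1 contributes at most $1/4$ in absolute value to $\mathcal Qu_Z$. Hence $A^1\ge1/2$.

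If instead station 1 exchanges $a$ and $b$ in a tie, the slack is unchanged by (7) and (8), and $|A^1|\le1/4$. If the probe is on a route, then $A^1=0$, because both choices have the same effect on $m$.

At station 2, suppose first that the probe is in a delay class. Under $\pi_Z$ we have $\ell+\mathcal Qu_Z=0$ and $\ell\ge1$. Arrivals and station 1 together contribute at least $-1/2$ to $\mathcal Qu_Z$. So the service of the probe contributes at most $-1/2$, and idling gives $A^2\ge1/2$. Wherever the probe is, releasing gives $A^2\ge1-\frac14-\frac14$. Thus every action that is not orderly has $A_Z\ge1/4$. □

## 5. Idle times: Representation of polynomials

Let $U_\omega(m)$ be the expected time for which station 1 is idle while a lone probe follows the word $\omega$, starting from background $m$ and under orderly actions. Let $u^\pm(m)$ be the expected remaining slack at the moment when the probe leaves class $\pm$.

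The routes $(+,\omega)$ and $(-,\omega)$ have the same dynamics. Their slacks (7) differ only when station 1 is idle, because terminal indices are at most 2 and background indices are at least 4. In that case they differ by $\delta_\omega$. Therefore
$$u^+-u^-=\frac1{|\Omega|}\sum_{\omega\in\Omega}\delta_\omega U_\omega .\tag{9}$$

Let $\mathcal F_j$ be the rational vector space of functions $p(m)w^{|m|}$, where $p$ is a rational polynomial of degree at most $j$. We show in this section that (9) can produce a positive multiple of any element of $\mathcal F_q$.

We use the following observation several times. Consider an operator $F\mapsto\sum_\zeta\kappa_\zeta F(\,\cdot+\zeta)$ whose generating function $\kappa(z)=\sum_\zeta\kappa_\zeta z^\zeta$ converges absolutely near $\mathbf w$. It maps $p\,w^{|m|}$ to
$$\big(\kappa(\mathbf w)\,p+\text{terms of lower degree}\big)w^{|m|}.\tag{10}$$
We call $\kappa(\mathbf w)$ its *multiplier*. If $\kappa$ and all its partial derivatives are rational at $\mathbf w$, the operator preserves $\mathcal F_j$, and it is invertible there if the multiplier is nonzero. By implicit differentiation, this rationality holds whenever $\kappa(\mathbf w)$ is rational and $\kappa$ is a simple root of a polynomial equation with rational coefficients.

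Let $E_k=\{m:m_0=\dots=m_k=0\}$ and $E_{-1}=\mathbb N^{d+1}$. Write $1_0$ for the indicator of $m=0$, and put $R=(\sigma-\mathcal L)^{-1}$.

A visit of type $k$ is served exactly when $m\in E_k$. Let $H_kF(m)$ be the expected value of $F$ at the end of such a visit. Then
$$\mathcal LH_kF=0\ \text{ outside }E_k,\qquad (1-\mathcal A)H_kF=F\ \text{ on }E_k.\tag{11}$$
Starting in $E_k$, the visit lasts for the busy period generated by one unit of work in the coordinates $0,\dots,k$. Meanwhile the other coordinates receive only arrivals. By the branching property, the generating function of these arrivals satisfies (2) and hence equals $v_k(z)$. So on $E_k$ the operator $H_k$ has the form (10), with rational coefficients and multiplier $v_k=v_k(\mathbf w)$.

The idle times satisfy
$$U_\emptyset=0,\qquad U_{*\omega}=R(1_0+\sigma U_\omega),\qquad U_{k\omega}=H_kU_\omega .\tag{12}$$
We use (12) to define them on all of $\mathbb N^{d+1}$.

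THEOREM 5.1. *Every function in $\mathcal F_j$ is a rational linear combination of the functions $U_\omega$ with $\omega$ of length at most $2j+1$.*

PROOF. Let $\mathcal U_l$ be the rational span of the $U_\omega$ with length at most $l$. By (12), $R1_0=U_*\in\mathcal U_1$, and each of $R,H_0,\dots,H_{d-1}$ maps $\mathcal U_l$ into $\mathcal U_{l+1}$.

Let $\mathcal P_{-1}$ be the span of $1_0$. For $j\ge0$, let $\mathcal P_j$ be the span of $1_0$ and the functions $1_{E_k}F$ with $F\in\mathcal F_j$ and $-1\le k<d$. We claim that, for $F\in\mathcal F_j$,
$$(\sigma-\mathcal L)F\in\mathcal P_{j-1},\qquad \mathcal LH_kF-\Big(\frac{v_k}w-1\Big)1_{E_k}F\in\mathcal P_{j-1}.\tag{13}$$

On the set $E_{i-1}\setminus E_i$, where coordinate $i$ is being served,
$$\mathcal LF(m)=\mathcal AF(m)+F(m-e_i)-F(m).$$
This has multiplier $-\Lambda(\mathbf w)+1/w-1=\sigma$, whatever the value of $i$. The first relation follows, since the single point $m=0$ is accounted for by $1_0$.

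For the second relation, $\mathcal LH_kF$ vanishes outside $E_k$. On $E_{i-1}\setminus E_i$ with $i>k$, (11) gives
$$\mathcal LH_kF(m)=H_kF(m-e_i)-F(m).$$
Since $m-e_i\in E_k$, this has multiplier $v_k/w-1$. This proves (13).

We now show by induction that $R\mathcal P_{j-1}\subseteq\mathcal U_{2j+1}$. This is true for $j=0$. Assume it for $j$, and let $F\in\mathcal F_j$. By (13),
$$F=R(\sigma-\mathcal L)F\in\mathcal U_{2j+1}.\tag{14}$$
Consequently $RF$ and $R\mathcal LH_kF=\sigma RH_kF-H_kF$ lie in $\mathcal U_{2j+3}$. Since $v_k\ne w$, the second relation in (13) shows that $R(1_{E_k}F)\in\mathcal U_{2j+3}$. Hence $R\mathcal P_j\subseteq\mathcal U_{2j+3}$. This completes the induction, and (14) is the assertion of the theorem. □

## 6. The contested decision

Throughout this section the probe is in class $s$. For $n\in\mathcal D$, let $n'$ be the state after a service of $a$, and let $n''$ be the random state after a service of $b$. By (8), the excess $A_\emptyset$ of the orderly action that serves $a$ is
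$$\Delta^0(n)=u_\emptyset(s,n')-E[u_\emptyset(s,n'')].$$

**6.1. A coupling.** Run two copies of the background from $n'$ and $n''$, with no probe at station 1 and with priority to $b$ over $a$. Give the copies the same arrivals and service clocks. When both complete a class $b$ service, give them the same routing.

The copies have the same vector $m$ at all times. Initially copy 1 has one more job of class $b$, and one fewer of class $a$, than copy 2. Let $N$ be twice the number of class $b$ jobs in copy 1, plus its number of jobs in $x_1,x_2,x_3$. It starts at $2n_b+1$, increases by 2 at rate $\lambda_b$, and decreases by 1 at rate 1. Let $\tau$ be the first time at which $N=1$.

At time $\tau$, copy 1 completes its last class $b$ job, and copy 2 completes a class $a$ job for the first time. Once the next service is completed, the copies coincide. Before $\tau$ we have $m_0\ge1$, so $m$ moves as the random walk with generator $\mathcal A+T-1$, where $TF(m)=F(m-e_0)$.

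Let $\tau_1$ be the time that $N$ takes to fall by one, and let $\zeta$ be the change of $m$ over that time. Define
$$JF(m)=E\big[e^{-\sigma_0\tau_1}F(m+\zeta)\big].$$
Here $\zeta_0$ is odd and at least $-1$, and the other coordinates of $\zeta$ are nonnegative. Conditioning on the first event shows that the generating function of $J$ is $v(z)/z_0$, where $v(z)$ is the root in $(0,1]$ of
$$1/v-1=\sigma_0+\Lambda(z)+\lambda_b(z_0^2-v^2).$$
This root is unique and simple, as for (2). By (3), $v(\mathbf w)=w/12$. Thus $J$ is a positive operator that preserves $\mathcal F_q$ and has multiplier $1/12$.

THEOREM 6.1. *For every rational polynomial $P(m)$ of degree at most $q$, one can compute rational parameters $\delta_\omega\in[-1/2,1/2]$ and a rational $\varepsilon>0$ such that*
$$\Delta^0(n)=\varepsilon\sum_{i=0}^{n_b-1}J^{2i}\big(P\,w^{|\cdot|}\big)(m)\qquad\text{for all }n\in\mathcal D.\tag{15}$$

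PROOF. Conditioning on the time at which the probe leaves class $s$ gives
$$u_\emptyset(s,n)=E\int_0^\infty e^{-\sigma_0t}\,\Psi(n(t))\,dt,\qquad \Psi(n)=\ell+\frac{\sigma_0}2\big(u_\emptyset(+,n)+u_\emptyset(-,n)\big),$$
where $n(t)$ is the background with priority to $b$. We evaluate $\Psi$ at states with $m_0\ge1$ and at most one job in $x_1,x_2,x_3$. These are the only states that the two copies visit before they coincide.

Put $B=(1-\mathcal A)^{-1}$. This operator averages over the arrivals during one service at station 1. A probe in class $\pm$ that is served at once is not preempted, and its value is $Bu^\pm(m)$. If it must first wait for a job in some class $x_i$, its value is $B^2Tu^\pm(m)$. The difference is
$$\Phi^\pm=B^2Tu^\pm-Bu^\pm=B^2(\mathcal A+T-1)u^\pm .$$

By Table 1, class $+$ waits only for $x_1$, while class $-$ waits for $x_1$ and $x_2$. So the probe waits with probability $0$ in class $+$ and $1$ in class $-$ if $x_2$ is present. It waits with probability $1/2$ in each class if one of $x_1,x_3$ is present at random.

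Using (8), we see that $\Psi$ depends only on $m$ and on which class $x_i$, if any, is present. Moreover, its value with $x_2$ present, minus the average of its values with $x_1$ and $x_3$ present, is
$$\psi=-\frac{\sigma_0}4(\Phi^+-\Phi^-)=-\frac{\sigma_0}4B^2(\mathcal A+T-1)(u^+-u^-).$$

The two copies have different values of $\Psi$ during only two services. In the first, which starts at time 0, copy 1 holds $x_2$ and copy 2 holds $x_1$ or $x_3$. In the second, which starts at $\tau$, the roles are reversed. Put $\chi=(1+\sigma_0-\mathcal A)^{-1}\psi$. Both copies start at $m-e_0$, and $\tau$ consists of $2n_b$ successive falls of $N$. The strong Markov property therefore gives
$$\Delta^0(n)=(1-J^{2n_b})T\chi(m)=\sum_{i=0}^{n_b-1}J^{2i}\,\mathcal T(u^+-u^-)(m),$$
where
$$\mathcal T=-\frac{\sigma_0}4\,(1-J^2)\,T\,(1+\sigma_0-\mathcal A)^{-1}B^2(\mathcal A+T-1).$$

Every factor of $\mathcal T$ preserves $\mathcal F_q$ and has a nonzero multiplier. By Theorem 5.1, $\mathcal T^{-1}(P\,w^{|\cdot|})$ is a rational combination of the $U_\omega$ with $\omega\in\Omega$. The coefficients can be taken to be a fixed rational linear function of $P$. By (9), scaling them down gives the required $\delta$ and $\varepsilon$. □

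**6.2. Later decisions.** Formula (15) assumes that all later ties go to $b$. We now allow other choices.

For a function $g$ on $\mathcal D$, extended by zero to other states, let
$$\|g\|=\sup_{n\in\mathcal D}\frac{|g(n)|}{\varepsilon w^{|m|}},\qquad G_ig(n)=E\int_0^\tau e^{-\sigma_0t}g(n^i(t))\,dt\quad(i=1,2),$$
where $n^i(t)$ is copy $i$ of the coupling that starts from $n$. The function $w^{|m|}$ is an eigenfunction of $\mathcal A+T-1$ with eigenvalue $\sigma$, and the copies start at $m-e_0$. Hence the positive operators $G_i$ satisfy
$$\|G_ig\|\le\frac{\|g\|}{w(\sigma_0-\sigma)}\le\frac{\|g\|}{10}.\tag{16}$$

LEMMA 6.2. *Suppose that $\|g\|<\infty$, and put $\Delta=\Delta^0-G_1g+G_2g$. If $Z\subseteq\mathcal D$ satisfies $g=-\Delta\,1_Z$, then at each $n\in\mathcal D$ the orderly action that serves $b$ has excess $A_Z=g$, and the one that serves $a$ has excess $A_Z=g+\Delta$.*

PROOF. Let $O(n)=E\int_0^\infty e^{-\sigma_0t}g(n(t))\,dt$, with priority to $b$. Define $u(s,n)=u_\emptyset(s,n)-O(n)$, and let $u=u_\emptyset$ in all other states. With the probe in class $s$, the action of $\pi_\emptyset$ gives $\ell+\mathcal Qu=g$.

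Between $\tau$ and the time at which the copies coincide, neither copy is in $\mathcal D$. Hence $O(n')-E[O(n'')]=G_1g(n)-G_2g(n)$. It follows that serving $a$ at $n\in\mathcal D$ gives $\ell+\mathcal Qu=g+\Delta$.

Since $g=-\Delta1_Z$, the action of $\pi_Z$ satisfies $\ell+\mathcal Qu=0$ in every state with one probe. The function $u$ is bounded and the probe leaves almost surely, so $u=u_Z$. □

## 7. Proofs of the main results

**7.1. Proof of Theorem 2.1.** Let
$$M=\{2e+1:e\in S_0\}\cup\{2e:e\in S_1\},$$
and choose $i$ for $M$ as in Theorem 2.4. Put $\alpha=m_0/2-1$ and $\beta=m_d-\alpha$. At a contested state, $\alpha=1$ holds exactly when $n_a=n_b=1$, and then $\beta=n_d$. Define
$$\begin{aligned}Y_0&=(\alpha-1)^2+(\beta-2m_1)^2+m_2^2+\dots+m_{d-1}^2,\\ Y_1&=(\alpha-1)^2+(m_2-1)^2+D(i,\beta,m_3,\dots,m_{d-1})^2,\\ P&=3Y_0Y_1-m_2 .\end{aligned}$$
Then $\deg P\le q$. Let $c$ be the cost vector given by Theorem 6.1 and (5).

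At integer points with $m_0$ even and $m_1,\dots,m_{d-1}\ge0$, we have $P=0$ if $Y_0=0$, $P=-1$ if $Y_1=0$, and $P\ge2$ otherwise. There are accordingly three kinds of contested states.

1. The *test states* $n^e$, $e\in\mathbb N$, have $Y_0=0$. The state $n^e$ has $n_a=n_b=1$, $n_1=e$, $n_d=2e$, and no other jobs.
2. The *witness states* have $Y_1=0$. They are the contested states with $n_a=n_b=n_2=1$ and $D(i,n_d,n_3,\dots,n_{d-1})=0$. They form a decidable set $Z_w$. The values of $n_d$ that occur in $Z_w$ are exactly the elements of $M$, and $n_1$ is unrestricted.
3. All other contested states have $P\ge2$.

By (15), $\Delta^0=\varepsilon Pw^{|m|}$ when $n_b=1$. In general, $P\ge-1$ at every point that appears in (15), and $J^2$ has multiplier $1/144$. Hence
$$\Delta^0\ge\varepsilon\,(P-1/143)\,w^{|m|}.\tag{17}$$

Write $x^-=\max(-x,0)$ and $x^+=\max(x,0)$. By (16) and (17), the map
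$$g\mapsto(\Delta^0-G_1g+G_2g)^-$$
takes $\{g\ge0:\|g\|\le2\}$ into itself and has Lipschitz constant at most $1/5$. Let $g$ be its fixed point, and put $\Delta=\Delta^0-G_1g+G_2g$. Then $g=\Delta^-$ and $\|\Delta-\Delta^0\|\le1/5$. Thus $\Delta<0$ at witness states and $\Delta>0$ at states of the third kind. In particular, $g$ is positive at witness states and vanishes outside the witness and test states.

We next determine the sign of $\Delta$ at $n^e$. Class $d$ has no external arrivals and is not served before $\tau$. So at every contested state visited before $\tau$, copy 1 has $n_d=2e+1$ and copy 2 has $n_d=2e$.

Copy 1 meets no test state, because its value of $n_d$ is odd. If $e\notin S_0$, it meets no witness state either. If $e\in S_0$, it reaches a witness state before $\tau$ with positive probability: during its first service there may arrive one job of class $a$, one of class 2, and jobs of classes $3,\dots,d-1$ that form a solution. Hence $G_1g(n^e)$ is positive if $e\in S_0$ and zero otherwise.

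The same argument applies to copy 2, with an arrival to $b$ in place of $a$. The only test state that copy 2 can meet is $n^e$ itself. Therefore
$$\Delta(n^e)=-\xi_e+\eta_e+\kappa_e\,\Delta(n^e)^-,$$
where $\xi_e,\eta_e,\kappa_e\ge0$, $\xi_e>0$ exactly when $e\in S_0$, and $\eta_e>0$ exactly when $e\in S_1$.

If $e\in S_0$, then $\eta_e=0$, and $\Delta(n^e)\ge0$ would contradict this equation. If $e\notin S_0$, the right side is nonnegative, so $\Delta(n^e)^-=0$ and $\Delta(n^e)=\eta_e$. We conclude that
$$\Delta(n^e)<0\ \text{ if }e\in S_0,\qquad \Delta(n^e)>0\ \text{ if }e\in S_1,\qquad \Delta(n^e)=0\ \text{ otherwise}.\tag{18}$$

Let $C$ separate $S_0$ from $S_1$, and put $Z=Z_w\cup\{n^e:e\in C\}$. By (18), $g=-\Delta1_Z$. Lemma 6.2 shows that the two orderly actions at a contested state have excesses $\Delta^-$ (serving $b$) and $\Delta^+$ (serving $a$). With Theorem 4.2, this gives $A_Z\ge0$ for every state and action, so $\pi_Z$ is optimal. It is computable from $C$, which proves (c). Taking $C=S_0$ proves (a).

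To prove (b), let $\pi$ be any optimal policy. Then $E_\pi[A_Z]=0$. So in every state of positive stationary probability, $\pi$ uses only actions with zero excess.

By flow balance, $\pi$ releases in one such state. By Theorem 4.2(b), that state contains only orders, say $j+1$ of them. Hence the state with $j$ orders, one probe in class $s$ and empty background has positive stationary probability. By Theorem 4.2(c), $\pi$ acts in an orderly way in every state with one probe that can be reached from it.

Consider now the following sequence of events:
$$2e+1\text{ arrivals to }a,\quad 4e\text{ services at station 1},\quad e\text{ arrivals to class }1,\quad\text{one arrival to }b.\tag{19}$$
Each event has positive rate under orderly actions. The sequence leads to the background $n^e$ without passing through another contested state. So for every $e$, the state with $j$ orders, one probe in class $s$ and background $n^e$ has positive stationary probability.

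By (18), in this state $\pi$ serves $a$ with probability 1 if $e\in S_0$, and with probability 0 if $e\in S_1$. The integer $j$ does not depend on $e$. Approximating this probability within $1/3$, and comparing the result with $1/2$, computes a separating set. □

**7.2. Proof of Theorem 2.2.** Take $c$ as in Section 7.1, with $S_0$ an undecidable r.e. set and $S_1=\emptyset$. Put $Z^*=Z_w\cup\{n^e:e\in S_0\}$. Let $c'$ be the cost vector that Theorem 6.1 gives for the polynomial $P\equiv1$. Primes below refer to this cost.

For $c'$, (15) gives
$$1\le\frac{\Delta^{0\prime}}{\varepsilon'w^{|m|}}\le\frac{144}{143}.$$
By (16), the linear equation $g'=-(\Delta^{0\prime}-G_1g'+G_2g')1_{Z^*}$ has a solution with $\|g'\|'\le3/2$. The corresponding function $\Delta'$ of Lemma 6.2 satisfies
$$\tfrac12\,\varepsilon'w^{|m|}\le\Delta'\le2\,\varepsilon'w^{|m|}.\tag{20}$$

Let $\pi$ be optimal for $c$. In states with one probe that have positive stationary probability, $\pi$ can differ from $\pi_{Z^*}$ only by serving $a$ at test states $n^e$ with $e\notin S_0$. That action has excess $A'_{Z^*}=\Delta'>0$. In the other states, $A'_{Z^*}\ge0$ by Theorem 4.2(b). Hence $c'\cdot\bar n^\pi\ge c'\cdot\bar n^{\pi_{Z^*}}$. The minimum in the theorem is therefore attained, and it equals $r=c'\cdot\bar n^{\pi_{Z^*}}$.

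Let $S_0^j$ consist of the first $j$ elements in an enumeration of $S_0$. Put $Z_j=Z_w\cup\{n^e:e\in S_0^j\}$ and
$$r_j=c'\cdot\bar n^{\pi_{Z_j}}=\gamma'+\lambda_o\,u'_{Z_j}(s,0).$$
The numbers $r_j$ are computable uniformly in $j$. To see this, uniformize the chain with one probe. The expected slack during the first $k$ steps is a computable rational. The remainder is at most one quarter of the probability that the probe has not yet left, and this probability is computable and tends to zero.

Let $p_j(e)$ be the stationary probability under $\pi_{Z_j}$ that the probe is in class $s$ and the background is $n^e$. Theorem 4.2(a) and Lemma 6.2 give
$$r-r_j=\sum_{e\in S_0\setminus S_0^j}p_j(e)\,\Delta'(n^e).\tag{21}$$
By (20), this tends to zero as $j\to\infty$.

Probes start at rate $\lambda_o$ with an empty background, and the probability of the sequence (19) does not depend on $j$. This gives a computable positive lower bound on $p_j(e)$ that is independent of $j$. With (20), we obtain a computable rational $b_e>0$ such that
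$$e\in S_0\setminus S_0^j\quad\Longrightarrow\quad r-r_j\ge b_e .$$

Suppose that $r$ were computable. Given $e$, we could then find $j$ with $r-r_j<b_e$. For this $j$, we have $e\in S_0$ if and only if $e\in S_0^j$. This would decide $S_0$, a contradiction. □

**7.3. Proof of Theorem 2.3.** Let $M$ be an undecidable r.e. set, and choose $i$ as in Theorem 2.4. For $e\in\mathbb N$, let $c^e$ be the cost vector that Theorem 6.1 gives for
$$P_e=D(i,e,m_3,\dots,m_{d-1})^2-1 .$$

If $e\notin M$, then $P_e\ge0$ at every point that appears in (15). So $\Delta^0\ge0$, and $\pi_\emptyset$ is optimal by Theorem 4.2.

If $e\in M$, there is a contested state $n$ with $n_a=n_b=1$, $n_d=0$ and $\Delta^0(n)<0$. It can be reached from the empty background by arrivals alone, so it has positive stationary probability, with the probe in class $s$, under $\pi_{\{n\}}$. By Theorem 4.2(a), this policy costs strictly less than $\pi_\emptyset$.

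Thus $\pi_\emptyset$ is optimal for $c^e$ exactly when $e\notin M$. The map $e\mapsto c^e$ is computable, and the complement of $M$ is not r.e. □

## 8. Reflections

With one station, conservation laws determine an optimal policy. In the network $\mathcal N$ they still determine every decision but one, and station 2 does nothing more than hold orders and delay a single job. The remaining decision nevertheless cannot be made optimally by any algorithm.

The obstruction concerns exact optimality. Let $Z_j$ be defined as in Section 7.2, for any pair $S_0,S_1$. The policies $\pi_{Z_j}$ are computable. By Theorem 4.2(a), their cost exceeds $z^*(c)$ by at most $\sum_{e\in S_0\setminus S_0^j}|\Delta(n^e)|$, which tends to zero. Near-optimal control is therefore possible, and we make no claim about nonstationary policies. Theorem 2.2 shows that approximation itself can fail once a second criterion is used to choose among the optimal policies.

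Two features of the construction remain to be understood. First, the number of classes, although finite and fixed, is enormous, and we do not know how few suffice. Second, we use the zero cost of unreleased orders to ensure that probes are sent one at a time. We do not know whether Theorem 2.1 holds when all holding costs are strictly positive.
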